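# Counting and Selecting Plateaus of the Sparse plus Low-Rank Decomposition in Topology Learning with Latent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a linear dynamical network with latent nodes can be learned by splitting the imaginary part of the inverse power spectral density matrix (IPSDM) into sparse and low-rank skew symmetric parts. The penalty in the underlying convex program is chosen by looking for plateaus, on which the solution is constant, and taking the middle one of three. This article asks how many plateaus there can be, and which one is right. The maximum number for an $n\times n$ matrix is $2^{\Theta(n^2)}$, and a bounded-degree network with one latent node can have $2^{\Omega(n)}$. The usual degree–incoherence test does not single out one plateau: the maximum number that pass it is $\log_2\log_2 n+O(1)$. However, if the true decomposition passes the test, or a weaker one, then for almost every sparse part it is the *last* plateau that does so. This gives an exact algorithm that needs no knowledge of degree, rank or incoherence, and solves about $\log_4 d$ convex programs when the observed graph has maximum degree $d$.

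## I. Introduction

Power grids, thermal networks and biological circuits are often modeled as networks of linear systems driven by noise. Their interconnections must frequently be inferred from passive measurements at some of the nodes. When all nodes are measured, the support of the IPSDM gives the moral graph [3], and phase information removes its spurious edges in many physical models [4]. Latent nodes add a low-rank term, which leads to sparse plus low-rank decomposition [2], [5].

Veedu, Doddi and Salapaka [1] apply this decomposition to the imaginary part $C$ of the observed IPSDM. They minimize $\gamma\|S\|_1+\|L\|_*$ subject to $S+L=C$. The penalties $\gamma$ that succeed depend on the unknown network. Chandrasekaran et al. [2] observed numerically that the solution is constant on three intervals of penalties, of which the middle one is correct. Proposition 3 of [1] proves that there are *at least* three when degree times incoherence is below $1/12$. Algorithm 1 of [1] takes the middle one and accepts it if it passes the same test. It is natural to ask how many plateaus can occur, and whether the true one can be recognized. To our knowledge, neither question has been studied.

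Exponentially long solution paths are known for parametric linear programs [6], [7], support vector machines [8] and the Lasso [9]. Those constructions choose a constraint or design matrix, whereas here the program is fixed and only $C$ can be chosen. Finiteness results for general parametric semidefinite programs appear in [10]. As for choosing the penalty, $\gamma=1/\sqrt n$ works for random supports [11]. For deterministic supports, the ranges in [1], [2], [12] involve the unknown degree and incoherence.

The contributions of the article are as follows.

- The maximum number of plateaus is $2^{\Theta(n^2)}$, also under the hypothesis of [1, Proposition 3]. Bounded-degree networks of the kind studied in [1] can have exponentially many plateaus, each with a different graph.
- The maximum number of plateaus passing the test of [1], [2] is $\log_2\log_2 n+O(1)$. In particular, the test does not certify exactness.
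- A strengthened uncertainty principle holds for almost every sparse part, uniformly over the low-rank part. It shows that the true plateau is the last one passing the test.
- The resulting algorithm is exact, and remains consistent with an estimated IPSDM.

*Organization.* Section II treats the matrix problem and Section III realizes the examples by networks. Sections IV and V give the algorithm and its consistency. Section VI contains an example, and Section VII concludes.

*Notations.* $\mathbb S^n$ is the space of real skew symmetric $n\times n$ matrices. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_2,\|\cdot\|_*,\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. $P_{\mathcal X}$ is the orthogonal projection onto a subspace $\mathcal X$.

For a compact singular value decomposition $L=U\Sigma V^T$, put $\mathrm{pol}(L)=UV^T$. The matrices $UU^T$, $VV^T$ and $\mathrm{pol}(L)$ are smooth on each manifold of constant rank. For $S,L\in\mathbb S^n$, the edges of $S$ are the pairs $\{i,j\}$ with $S_{ij}\ne0$, and
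$$d(S)=\max\{1,\ \text{maximum degree of }S\},\qquad \mathrm{inc}(L)=\max_i\|UU^Te_i\|_2 .$$
Finally, $\mathrm{sk}(M)=\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}$, and $J_b$ is the $b\times b$ matrix of ones.

## II. Plateaus of the Decomposition for Skew Symmetric Matrices

### A. The Optimization Problem

For $\gamma>0$ consider
$$\min_{S,L}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to}\quad S+L=C. \tag{1}$$
The ambient space is $\mathbb S^n$, except in some constructions, where it consists of all real matrices of a given size.

**Definition 1.** A decomposition $(S,L)$ of $C$ is a *plateau* if it is the unique minimizer of (1) for all $\gamma$ in a nonempty open interval.

Plateaus appear in [1] as zero regions of the statistic $\mathit{diff}_t$, where $t=\gamma/(1+\gamma)$. Within the ambient space, let $\Omega(S)$ consist of the matrices supported in the support of $S$, and let
$$T(L)=\{M:(I-UU^T)M(I-VV^T)=0\}.$$

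**Lemma 1** ([2, Proposition 2], [1, Proposition 1]). *Let $S+L=C$, $\Omega=\Omega(S)$ and $T=T(L)$, with $\Omega\cap T=\{0\}$. Suppose that some $Q$ satisfies*
$$P_\Omega Q=\gamma\,\mathrm{sign}(S),\quad P_TQ=\mathrm{pol}(L),\quad \|P_{\Omega^\perp}Q\|_\infty<\gamma,\quad \|P_{T^\perp}Q\|_2<1. \tag{2}$$
*Then $(S,L)$ is the unique minimizer of (1).*

For example, the block $B_b=\mathrm{sk}(J_b)$ has $d(B_b)=b$ and $\mathrm{inc}(B_b)^2=1/b$. Taking $Q=\gamma B_b$ or $Q=B_b/b$ shows that its unique minimizer is
$$(B_b,0)\ \text{ for }\gamma<1/b,\qquad (0,B_b)\ \text{ for }\gamma>1/b. \tag{3}$$

**Definition 2.** A pair $S,L\in\mathbb S^n$ is *strongly admissible* if $d(S)\,\mathrm{inc}(L)<1/12$, and *admissible* if $d(S)\,\mathrm{inc}(L)^2<1/12$.

For $S\ne0$, strong admissibility is the condition of [1], [2]. Admissibility is weaker, and is of the type introduced by Hsu, Kakade and Zhang [12]. The next lemma is their argument in the skew symmetric setting.

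**Lemma 2.** *An admissible decomposition with $d=d(S)$ is the unique minimizer of (1) for every $\gamma\in[\frac1{6d},\frac2{3d}]$. In particular, it is a plateau.*

*Proof:* See Appendix A. ∎

**Lemma 3.**

(a) *The minimizers for $\mathrm{sk}(C)$ are the pairs $(\mathrm{sk}(S),\mathrm{sk}(L))$, where $(S,L)$ is a minimizer for the rectangular matrix $C$.*

(b) *The minimizers for $C_1\oplus C_2$ are the direct sums of minimizers for $C_1$ and $C_2$.*

(c) *The minimizers for $C\otimes J_b$ at penalty $\gamma/b$ are the pairs $(S\otimes J_b,L\otimes J_b)$, where $(S,L)$ is a minimizer for $C$ at penalty $\gamma$.*

*Proof:* See Appendix B. ∎

### B. The Number of Plateaus

**Theorem 1.**

(a) *Every $C\in\mathbb S^n$ has at most $7^{10n^2+3}$ plateaus.*

(b) *If $k$ is a power of two, some $C\in\mathbb S^{66k}$ has at least $2^{k^2-1}$ plateaus, at penalties below $1$.*

(c) *If $D\ge2$, some $C\in\mathbb S^{17D}$ with $d(C)\le16$ has at least $2^{D-1}$ plateaus, at penalties in $(1/2,1)$.*

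*The plateaus in (b) and (c) have pairwise different supports and satisfy $\Omega(S)\cap T(L)=\{0\}$. They persist under small changes of the nonzero entries of $C$.*

*Proof:* See Appendices C and D. ∎

The idea behind (b) and (c) is that near a suitable singular matrix, the dual of (1) behaves like a parametric linear program whose constraints are encoded in the null spaces of that matrix.

**Corollary 1.** *The maximum number of plateaus in $\mathbb S^n$ is $2^{\Theta(n^2)}$. The same holds among matrices that have a strongly admissible decomposition with both parts nonzero.*

*Proof:* Take $C$ from Theorem 1(b), and put $\tilde S=B_1\oplus0$ and $\tilde L=0\oplus(C\otimes J_{145})$. Then $d(\tilde S)=1$ and $\mathrm{inc}(\tilde L)^2\le1/145$. By Lemma 3 and (3), $\tilde S+\tilde L$ has at least $2^{k^2-1}$ plateaus. Its order is $O(k)$, and other orders are reached by padding with zeros. ∎

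### C. The Number of Admissible Plateaus

Most of the plateaus in Theorem 1 are necessarily very short. Admissible plateaus span a factor of at least four in $\gamma$. We compare them through an uncertainty principle, which has a stronger form for typical sparse parts.

**Definition 3.** $S\in\mathbb S^n$ is *typical* if, for every $X\in\mathbb S^n$, the number of edges of $X$ on which $X$ and $S$ agree is at most $\dim(\Omega(X)\cap T(X))$.

**Lemma 4.** *For every graph, Lebesgue-almost every skew symmetric matrix supported on it is typical.*

*Proof:* See Appendix E. ∎

**Lemma 5.** *Let $(S,L)\ne(S',L')$ be decompositions of the same $C\in\mathbb S^n$. Write $d=d(S)$, $d'=d(S')$, $\iota=\mathrm{inc}(L)$ and $\iota'=\mathrm{inc}(L')$. Then*
$$(d+d')\,\iota^2+(d+d')\,\iota'^2\ge1. \tag{4}$$
*If $S$ is typical, then also*
$$(d+d')\,\iota^2+(2+d')\,\iota'^2\ge1. \tag{5}$$

*Proof:* See Appendix F. ∎

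Inequality (4) is of the kind familiar from [2], [12]. The point of (5) is that the cross term $d\,\iota'^2$ has disappeared.

**Theorem 2.** *The maximum number of strongly admissible decompositions of a matrix in $\mathbb S^n$ is $\log_2\log_2n+O(1)$. For admissible decompositions it is $\Theta(\log n)$.*

*Proof:* Take two distinct decompositions with $d\ge d'$. If both are admissible, (4) gives $(d+d')(1/d+1/d')>12$, so $d>9d'$. If both are strongly admissible, it gives $4d/(144d'^2)>1$, that is, $36d>(36d')^2$. All degrees lie in $[1,n]$. Hence there are at most $1+\log_9n$ admissible decompositions and at most $1+\log_2\log_{36}(36n)$ strongly admissible ones.

For the lower bounds, let
$$C=B_{b_0}\oplus B_{b_1}\oplus\dots\oplus B_{b_M},\qquad 1=b_0<b_1<\dots<b_M. \tag{6}$$
Put the blocks with indices $0,\dots,i$ in $S$ and the rest in $L$. Then $d(S)=b_i$ and $\mathrm{inc}(L)^2=1/b_{i+1}$, with $L=0$ if $i=M$. All $M+1$ such decompositions are admissible when $b_i=13^i$, and strongly admissible when $b_i=145^{2^i-1}$. In both cases $C$ has order at most $4b_M$. ∎

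**Remark 1.** With $M=2$, two different interior plateaus pass the test of [1]. Passing it therefore does not establish exactness, contrary to its use in Corollary 1 and Algorithm 1 of [1]. The example also contradicts the uniqueness remark after Theorem 2 in the arXiv version of [2]. The guarantees of recovery over a specified range of $\gamma$ are unaffected. Block low-rank structure at several scales is studied, with another aim, in [13].

### D. Locating the True Plateau

**Theorem 3.** *Let $(\tilde S,\tilde L)$ be admissible, with $\tilde S$ typical. Then every other decomposition $(S',L')$ of $\tilde S+\tilde L$ with $d(S')\,\mathrm{inc}(L')^2\le1/12$ has $d(S')>d(\tilde S)$. Consequently, $(\tilde S,\tilde L)$ is the last admissible plateau as $\gamma$ increases.*

*Proof:* If $d'\le d$, then (5) gives $1\le2d\iota^2+3d'\iota'^2<5/12$, which is absurd. The objective is affine in $\gamma$, so the penalties at which a given pair is the unique minimizer form an interval. These intervals are disjoint. By Lemma 2, that of another admissible pair contains $2/(3d')$, while that of $(\tilde S,\tilde L)$ contains the larger number $2/(3d)$. ∎

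The exceptional set of sparse parts does not depend on $\tilde L$. This matters for networks, where the two parts share parameters.

## III. Linear Dynamical Systems

### A. The Model

As in [1], let $x(z)=H(z)x(z)+e(z)$. Here $H$ has zero diagonal, $I-H$ is invertible on the unit circle, and the noise spectrum $\Phi_e$ is diagonal and positive definite. There is an edge $l\to i$ when $H_{il}\ne0$. The subscript $o$ refers to the $n$ observed nodes. At a fixed frequency $|z|=1$, set
$$C=\Im\{\Phi_{oo}^{-1}\},\qquad \tilde S=\Im\{(I-H_{oo})^*\Phi_{e_o}^{-1}(I-H_{oo})\},\qquad \tilde L=C-\tilde S.$$
The rank of $\tilde L$ is at most four times the number of latent nodes [1].

**Assumption 1.** At the chosen frequency, $H(z)=\mathrm{diag}(g_i)A$ with a real gain matrix $A$, and $\Im\{g_i\}\ne0$ for every observed node.

This follows from Assumptions 3 and 4 of [1] at that frequency. Under it, the term of the product that is quadratic in $H_{oo}$ is real. Therefore
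$$\tilde S=A_{oo}^T\Lambda-\Lambda A_{oo},\qquad \Lambda=\mathrm{diag}\big(\Im\{g_i\}/\Phi_{e_i}\big). \tag{7}$$

### B. Networks with Many Plateaus

**Theorem 4.** *There are stable networks with strongly admissible $(\tilde S,\tilde L)$, satisfying Assumptions 1–5 of [1] at the chosen frequency, of each of the following kinds.*

(a) *There is one latent node, all degrees are bounded by an absolute constant, and $C$ has at least $2^{n/17-O(1)}$ plateaus with pairwise different graphs.*

(b) *$C$ has $\log_2\log_2n-O(1)$ strongly admissible plateaus.*

*Both properties persist under small changes of the edge gains.*

*Proof:* Use $H=z^{-1}A$ with $A\ge0$, unit white noises, and $z=e^{j\pi/4}$. By (7), the gains $A_{oo}=\epsilon\max(C_0,0)$, taken entrywise, realize a positive multiple of any skew symmetric $C_0$ as $\tilde S$. This network is stable for small $\epsilon$.

A *relay of size $b$* is a component consisting of a latent node with $b$ observed parents and $b$ other observed nodes as children, all with unit gains. The vector of children equals $z^{-2}J_b$ times the vector of parents, plus a noise with spectrum $I+J_b$. Hence the IPSDM of the relay has real diagonal blocks and child–parent block $-z^{-2}J_b/(1+b)$. It contributes $B_b/(1+b)$ to $\tilde L$ and nothing to $\tilde S$.

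Each relay has an observed child and another observed neighbor, has no strict spouse, and lies in its own component. Thus the graphical assumptions of [1] hold.

For (a), realize the matrix of Theorem 1(c) and add a relay of size $192^2+1$. Then $d(\tilde S)\,\mathrm{inc}(\tilde L)<16/192=1/12$, and the plateaus survive by Lemma 3(b) and (3). For (b), take one observed edge and relays of sizes $b_i=145^{2^i-1}$, $1\le i\le M$. This gives (6) up to positive factors on the blocks.

When the gains vary, a relay block keeps rank two, so its incoherence and polar factor vary continuously. Together with Theorem 1, this gives persistence. ∎

Each false plateau in (b) replaces some latent nodes by complete bipartite graphs of nonexistent edges.

## IV. Exact Reconstruction

Theorem 3 suggests scanning the penalties downward. Lemma 2 shows that a coarse geometric grid is enough.

> **Algorithm 1: Last admissible plateau**
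>
> **Input:** $\hat C\in\mathbb S^n$ with $n\ge2$, and a threshold $\tau\ge0$.
>
> For $k=1,2,\dots,\lceil\log_4n\rceil$:
> 1. Compute any minimizer of (1) for $\hat C$ with $\gamma=\frac23\,4^{-k}$.
> 2. Set to zero the entries of $S$ and the singular values of $L$ of modulus at most $\tau$. Call the result $(\hat S,\hat L)$.
> 3. If $d(\hat S)\le4^k$ and $(\hat S,\hat L)$ is admissible, return it and stop.

**Theorem 5.** *Suppose Assumption 1 holds. Fix the directed graph on the observed nodes, their factors $g_i$ and their noise spectra. For almost every choice of gains on this graph, the following holds whatever the latent nodes and their connections are.*

*If $(\tilde S,\tilde L)$ is admissible, then Algorithm 1 with $\hat C=C$ and $\tau=0$ returns it after*
$$k^*=\max\{1,\lceil\log_4d(\tilde S)\rceil\}$$
*convex programs. The edges of $\tilde S$ are exactly the topology among the observed nodes.*

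*Proof:* The linear map (7) from the gains is onto the skew symmetric matrices supported on the observed topology. By Lemma 4, for almost all gains $\tilde S$ is typical and nonzero on every edge.

Let $d=d(\tilde S)$. For $k<k^*$ we have $4^k<d$, so Theorem 3 prevents the algorithm from stopping. Since $4^{k^*-1}\le d\le4^{k^*}$, the penalty at step $k^*$ lies in $[\frac1{6d},\frac2{3d}]$. Lemma 2 finishes the proof. ∎

**Remark 2.** Some gains must be excluded. In Theorem 4(b), replace the smallest relay by $b_1^2$ direct edges with a suitable common gain. Then $C$ is unchanged, and the new true decomposition is again strongly admissible. No rule based on $C$ can be right for both networks.

**Remark 3.** The common phase in Assumption 1 is also needed. Take no latent nodes, unit noises and $z=e^{j\pi/4}$. Give one node 13 parents acting through $z^{-1}$ and 13 acting through $z^{-3}$.

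The column space of $C$ is spanned by the real and imaginary parts of that node's row of $I-H$. The $27\times2$ matrix with these columns has unit rows and Gram matrix at least $13I$, so $\mathrm{inc}(C)^2\le1/13$. Algorithm 1 therefore returns $(0,C)$, although the true decomposition $(C,0)$ is admissible. The failure persists under small changes of the transfer functions.

## V. Reconstruction from an Estimated IPSDM

**Theorem 6.** *Let $(\tilde S,\tilde L)$ be an admissible decomposition of $C$, with $\tilde S$ typical. There is $\tau_0>0$ such that the following holds for every $\tau\in(0,\tau_0)$. For all $\hat C$ sufficiently close to $C$, Algorithm 1 stops at step $k^*$, and its output has the support of $\tilde S$ and the rank of $\tilde L$. The output tends to $(\tilde S,\tilde L)$ as $\hat C\to C$.*

*Proof:* See Appendix G. ∎

Thus any consistent IPSDM estimator gives the correct observed topology with probability tending to one. The statement is qualitative, and $\tau_0$ depends on the network.

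## VI. An Example

Take one observed edge and relays of sizes 13 and 169, so that $n=366$. Lemma 3(b) and (3) give the plateaus exactly.

| Penalty $\gamma$ | Relays left in $L$ | $d(S)\,\mathrm{inc}(L)^2$ | Status |
|---|---|---|---|
| $(0,\,1/169)$ | none | $0$ | admissible, false |
| $(1/169,\,1/13)$ | the larger | $1/13$ | admissible, false |
| $(1/13,\,1)$ | both | $1/13$ | admissible, true |
| $(1,\,\infty)$ | both, and the edge | $1$ | not admissible |

The two interior plateaus have the same test value and the same ratio of endpoints. The false one reports 169 nonexistent edges. Algorithm 1 stops at its first penalty, $\gamma=1/6$, with the true decomposition.

## VII. Conclusions

The sparse plus low-rank program can have $2^{\Theta(n^2)}$ plateaus, and up to $\log_2\log_2n+O(1)$ plateaus can pass the classical test. When the inputs of each node share a phase, an admissible true decomposition is almost always the last admissible plateau, and logarithmically many convex programs find it. The constant in the exponent of Theorem 1 and a quantitative form of Theorem 6 are not determined here.

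## Appendix

### A. Proof of Lemma 2

Write $\iota=\mathrm{inc}(L)$, $R=\mathrm{pol}(L)$ and $P=UU^T=VV^T$. The entries of $R$ and $P$ are at most $\iota^2$ in modulus. For $M\in\Omega$ we have $\|M\|_2\le d\|M\|_\infty$. Hence each term of $P_TM=PM+MP-PMP$ has entries at most $d\iota^2\|M\|_\infty$, and
$$\|P_TM\|_\infty\le\tfrac14\|M\|_\infty .$$
It follows that $\Omega\cap T=\{0\}$, and that the equation $Z-P_\Omega P_TZ=\gamma\,\mathrm{sign}(S)-P_\Omega R$ has a solution $Z\in\Omega$ with $\|Z\|_\infty\le\frac43(\gamma+\iota^2)$.

The matrix $Q=R+Z-P_TZ$ satisfies both equalities in (2). Since $2\iota^2<\gamma\le2/(3d)$,
$$\|P_{\Omega^\perp}Q\|_\infty\le\iota^2+\tfrac13(\gamma+\iota^2)<\gamma,\qquad \|P_{T^\perp}Q\|_2\le\|Z\|_2\le\tfrac43d(\gamma+\iota^2)<1 .$$
Lemma 1 applies. ∎

### B. Proof of Lemma 3

Deleting the diagonal blocks in (a), or the off-diagonal blocks in (b), is the map $M\mapsto(M\mp NMN)/2$ with $N=I\oplus(-I)$. It preserves feasibility and does not increase $\|L\|_*$. It strictly decreases $\|S\|_1$ unless the deleted blocks vanish. So every minimizer has the stated block form, on which the objective doubles in (a) and splits in (b).

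For (c), use $M\mapsto\Pi M\Pi$ with $\Pi=I\otimes J_b/b$. It preserves feasibility, and increases neither $\|S\|_1$ nor any singular value of $L$. At a minimizer it therefore preserves all singular values of $L$. Then $\|\Pi L\Pi\|_F=\|L\|_F$, so $L=\Pi L\Pi$. Finally, tensoring with $J_b$ multiplies $\|\cdot\|_1$ by $b^2$ and $\|\cdot\|_*$ by $b$. ∎

### C. Proof of Theorem 1(a)

Taking skew symmetric parts does not increase the objective. So the optimal value $v(\gamma)$ is unchanged if skew symmetry is dropped. It is concave, and by duality
$$v(\gamma)=\max\{\langle Q,C\rangle:\|Q\|_2\le1,\ \|Q\|_\infty\le\gamma\}.$$
Introduce $n\times n$ unknowns $N_+,N_-,X,Y$ and $Q_i,Z_i,E_i$ for $i=1,2$, and scalars $h_1,h_2,w$. Put $S=N_+\circ N_+-N_-\circ N_-$, where $\circ$ is the entrywise product. Let $\mathcal Z$ be the real algebraic set defined by
$$S+XY^T=C,\quad Q_i^TQ_i+Z_i^TZ_i=I,\quad Q_i\circ Q_i+E_i\circ E_i=h_i^4J_n,\quad w^2(h_2^2-h_1^2)=1,$$
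$$h_i^2\big(\|N_+\|_F^2+\|N_-\|_F^2\big)+\tfrac12\big(\|X\|_F^2+\|Y\|_F^2\big)=\langle Q_i,C\rangle .$$
The left side of the last equation is at least $h_i^2\|S\|_1+\|C-S\|_*$, with equality for suitable factors. Hence $S$ arises from a point of $\mathcal Z$ exactly when it is optimal at two penalties $h_1^2<h_2^2$. In particular, every plateau arises.

At such a point, $v$ is affine on $[h_1^2,h_2^2]$ with slope $\|S\|_1$. There are only countably many such slopes, so the continuous function $\|S\|_1$ is constant on each connected component of $\mathcal Z$. Distinct plateaus have distinct slopes: parallel supporting lines of $v$ coincide, which would contradict uniqueness. So the number of plateaus is at most the number of components.

By Milnor's theorem [14], a subset of $\mathbb R^m$ defined by polynomial equations of degree at most 4 has at most $4\cdot7^{m-1}$ components. Here $m=10n^2+3$. ∎

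### D. Proof of Theorem 1(b) and (c)

Consider a linear program on a finite-dimensional space $\mathcal W$, with a real parameter $s$:
$$\max_{W\in\mathcal W} f(W)\quad\text{subject to}\quad a_c(W)\le\beta_c+s\quad(c\in\mathcal M). \tag{8}$$
Call $\mathcal B\subseteq\mathcal M$ a *strict basis* if:

1. the functionals $a_c$, $c\in\mathcal B$, form a basis of the dual of $\mathcal W$;
2. $f=\sum_{c\in\mathcal B}y_ca_c$ with all $y_c>0$;
3. for some $s$, some feasible $W$ has exactly the constraints in $\mathcal B$ tight.

Adding constraints with large enough $\beta_c$ preserves all strict bases. The following example is a variant of those in [6], [7].

**Lemma 6.** *The program*
$$\max\sum_{i=1}^D4^{-i}x_i\quad\text{subject to}\quad x_1\le s,\qquad x_{i+1}\pm2x_i\le1+s\quad(1\le i<D) \tag{9}$$
*has at least $2^{D-1}$ strict bases.*

*Proof:* For signs $\epsilon_1,\dots,\epsilon_{D-1}$, select the constraints on $x_1$ and on $x_{i+1}+2\epsilon_ix_i$. They form a triangular basis. The multipliers satisfy $y_D=4^{-D}$ and $y_i=4^{-i}-2\epsilon_iy_{i+1}$, so $0<y_i<2\cdot4^{-i}$ by downward induction.

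Put $\zeta_D=0$ and $\zeta_i=\epsilon_i(1-\zeta_{i+1})/2$, so that $0<\epsilon_i\zeta_i<1$ for $i<D$. Let $s=\zeta_1/(1-\zeta_1)$ and $x=(1+s)\zeta$. Then $1+s>0$, the selected constraints are tight, and the others are slack. ∎

We now realize such programs inside (1), working with rectangular matrices. The data are as follows.

- $\mathcal O$ is a manifold of orthogonal matrices, $\Theta_0\in\mathcal O$, and $\gamma_0=\|\Theta_0\|_\infty$. The set $\mathcal M$ consists of the positions $c$ at which this maximum is attained, and $\sigma_c$ is the sign of the entry there. The map $\Theta\mapsto(\Theta_c)_{c\in\mathcal M}$ is required to be a submersion at $\Theta_0$.
- $K$ is a matrix with $\|\mathrm{pol}(K)\|_\infty<\gamma_0$, and $\mathcal W=T(K)^\perp=\{W:K^TW=0,\ WK^T=0\}$.
- $P_1,P_2$ are matrices of compatible sizes, and $a_c(W)=\sigma_c(P_1WP_2^T)_c$.

Define
$$L(\Theta,\delta)=\begin{bmatrix}I&0\\-\delta P_1^T&I\end{bmatrix}\begin{bmatrix}\Theta&0\\0&K\end{bmatrix}\begin{bmatrix}I&-\delta P_2\\0&I\end{bmatrix}=\begin{bmatrix}\Theta&-\delta\Theta P_2\\-\delta P_1^T\Theta&K+\delta^2P_1^T\Theta P_2\end{bmatrix}. \tag{10}$$

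**Proposition 1.** *For any $f$ and $\beta$ in (8), there are $\Theta\in\mathcal O$, $\delta>0$ and a matrix $E$ supported in $\mathcal M$ with the following property. Every matrix near $L(\Theta,\delta)+E$ has, for each strict basis $\mathcal B$, a plateau with support $\mathcal B$ and $\Omega\cap T=\{0\}$. These plateaus can be made to occur at penalties arbitrarily close to $\gamma_0$.*

*Proof:* *Step 1: the base point.* The matrices (10) have constant rank, and $\mathrm{pol}(L(\Theta,0))=\Theta\oplus\mathrm{pol}(K)$. By the implicit function theorem, for small $\delta$ there is $\Theta_\delta$, tending to $\Theta_0$, such that $L=L(\Theta_\delta,\delta)$ satisfies
$$\mathrm{pol}(L)_c=\sigma_c(\gamma_0-\delta^3\beta_c)\qquad(c\in\mathcal M).$$
The null spaces of $L$ can be read from the factorization (10). They show that
$$\mathcal J(W)=\begin{bmatrix}\delta P_1\\I\end{bmatrix}W\begin{bmatrix}\delta P_2\\I\end{bmatrix}^T$$
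is a bijection from $\mathcal W$ onto $T(L)^\perp$. It satisfies $\sigma_c\mathcal J(W)_c=\delta^2a_c(W)$.

*Step 2: dual matrices.* Let $\mathcal B$ be a strict basis, with its $s$, $W$ and $y$. Put $\gamma=\gamma_0+\delta^3s$ and $Q=\mathrm{pol}(L)+\delta\mathcal J(W)$. For $c\in\mathcal M$,
$$\sigma_cQ_c=\gamma_0+\delta^3\big(a_c(W)-\beta_c\big)\le\gamma,$$
with equality exactly on $\mathcal B$.

As $\delta\to0$, we have $Q\to\Theta_0\oplus\mathrm{pol}(K)$ and $\gamma\to\gamma_0$. So for small $\delta$ the numbers $\sigma_cQ_c$ are positive, the entries outside $\mathcal M$ are less than $\gamma$ in modulus, and $\|\delta\mathcal J(W)\|_2<1$. Fix one $\delta$ that serves all strict bases. Let $S_{\mathcal B}$ have entries $\sigma_cy_c$ on $\mathcal B$ and zeros elsewhere. Then $Q$ satisfies (2) for the pair $(S_{\mathcal B},L)$.

*Step 3: a common input.* Put $\Omega_{\mathcal B}=\Omega(S_{\mathcal B})$. By property 1, the inner product pairs $\Omega_{\mathcal B}$ and $T(L)^\perp$ nondegenerately. Hence $\Omega_{\mathcal B}\oplus T(L)$ is the whole space. By property 2,
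$$\langle S_{\mathcal B},\mathcal J(W)\rangle=\delta^2f(W)\qquad\text{for all }W\in\mathcal W,$$
independently of $\mathcal B$. So if $E_0$ is any one of the matrices $S_{\mathcal B}$, then $E_0-S_{\mathcal B}\in T(L)$ for every $\mathcal B$.

Consider $(S',L')\mapsto S'+L'$, with $S'\in\Omega_{\mathcal B}$ and $L'$ of the same rank as $L$. This map is a local diffeomorphism at $(0,L)$. For small $\eta>0$ we thus obtain
$$L+\eta E_0=S'+L',\qquad S'=\eta S_{\mathcal B}+O(\eta^2),\qquad L'=L+O(\eta),$$
and $\mathrm{sign}(S')=\mathrm{sign}(S_{\mathcal B})$.

The spaces $\Omega_{\mathcal B}$ and $T(L')$ remain complementary. Therefore the equations
$$P_{\Omega_{\mathcal B}}Q'=\gamma'\,\mathrm{sign}(S_{\mathcal B}),\qquad P_{T(L')}Q'=\mathrm{pol}(L')$$
have a unique solution. It is continuous in $(L',\gamma')$ and equals $Q$ at $(L,\gamma)$, so the strict inequalities in (2) persist.

Fix one $\eta$ that serves all strict bases, and put $E=\eta E_0$. By the same continuity, all these conditions hold for inputs near $L+E$ and penalties near $\gamma$. Lemma 1 gives the plateaus. ∎

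By Lemma 3(a), applying $\mathrm{sk}$ carries these plateaus to skew symmetric matrices. It also preserves $\Omega\cap T=\{0\}$, because $\mathrm{sk}(M)\in T(\mathrm{sk}(L))$ exactly when $M\in T(L)$. It remains to choose the data.

*Data for (b).* Let $w_1=\frac13(1,2,2)$, $w_2=\frac13(2,1,-2)$ and $w_3=\frac13(2,-2,1)$. Let $G$ be the $4\times4$ orthogonal matrix with rows
$$\tfrac1{\sqrt2}(\cos\phi,\ w_1+w_2\sin\phi),\quad \tfrac1{\sqrt2}(-\cos\phi,\ w_1-w_2\sin\phi),\quad(-\sin\phi,\ w_2\cos\phi),\quad(0,\ w_3).$$
Since $2/3<1/\sqrt2$, for small $\phi>0$ its only entries of maximum modulus are $G_{11}=-G_{21}$.

Let $F$ be a Hadamard matrix of order $m=8k$. Take $\Theta_0=G\otimes F/\sqrt m$, and let $\mathcal O$ be the full orthogonal group. Then $\mathcal M$ consists of the positions of the top left $2m\times m$ block $M_0$, and $\|M_0\|_2=\cos\phi<1$.

To check the submersion condition, let $Y$ be supported on this block and orthogonal to the tangent space of $\mathcal O$ at $\Theta_0$. Then $Y\Theta_0^T$ is symmetric, so $Y=\Theta_0Y^T\Theta_0$. The block $Y_0$ of $Y$ thus satisfies $Y_0=M_0Y_0^TM_0$, which forces $Y_0=0$.

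Take $K=0\in\mathbb R^{k\times k}$, so that $\mathcal W=\mathbb R^{k\times k}$. List the vectors $e_a$ and $e_{a'}\pm2e_a$ with $|a-a'|=1$. There are fewer than $5k$; pad the list with zeros to obtain $u_1,\dots,u_m$. Let rows $i$ and $m+i$ of $P_1$, and row $i$ of $P_2$, equal $u_i^T$ for $i\le m$, with all other rows zero. The functionals $a_c$ are then the forms $\pm u_i^TWu_j$, with both signs available for every pair $(i,j)$.

Name the entries of $W$ as $x_1,\dots,x_{k^2}$, reading the rows alternately from the left and from the right. Consecutive entries are adjacent in a row or a column. Hence every left side in (9), with $D=k^2$, is one of the $a_c$. Give all other constraints a large $\beta_c$. Lemma 6 and Proposition 1 yield a $33k\times33k$ matrix with $2^{k^2-1}$ plateaus near $\gamma_0<1$. This proves (b).

*Data for (c).* Write the $p=2D-1$ left sides of (9) as $\alpha_c^Tx$. Let $G'(\phi)$ be the orthogonal matrix with rows $(\cos\phi,\sin\phi,0)$ and $\frac1{\sqrt2}(-\sin\phi,\cos\phi,\pm1)$. Let $\mathcal O$ consist of the matrices $G'(\phi_1)\oplus\dots\oplus G'(\phi_p)$. For $\Theta_0$, take all angles equal to some $\phi$ with $\sqrt{1-1/p}<\cos\phi<1$. Then $\gamma_0=\cos\phi$, the set $\mathcal M$ consists of the top left positions of the blocks, and the submersion condition holds because $\sin\phi\ne0$.

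Let $K=[\,N\ \ 0_{p\times D}\,]$, where $N$ is the $p\times(p-1)$ oriented incidence matrix of a path. Its left null space is spanned by the vector $\mathbf 1$ of ones. So the rows of $\mathrm{pol}(K)$ have norm $\sqrt{1-1/p}<\gamma_0$, and
$$\mathcal W=\{[\,0\ \ \mathbf 1x^T\,]:x\in\mathbb R^D\}.$$
Let row $3c-2$ of $P_1$ be $e_c^T$ and row $3c-2$ of $P_2$ be $(0,\alpha_c^T)$, with all other rows zero. Then $a_c(W)=\alpha_c^Tx$, and we obtain $2^{D-1}$ plateaus near $\gamma_0\in(1/2,1)$.

Each constraint involves at most two variables, and each variable occurs in at most four constraints. By (10), the last $D$ columns therefore have at most $4\cdot3+4=16$ nonzero entries. All rows and all other columns have at most seven. The matrix $E$ lies inside the diagonal blocks of $\Theta$ and does not affect these bounds. The numbers of rows and columns add up to $8p-1+D=17D-9$. Applying $\mathrm{sk}$ and padding with zeros proves (c). ∎

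### E. Proof of Lemma 4

This is a dimension count of the kind used for generic matrix rigidity [15]. Fix edge sets $\Gamma_1\subseteq\Gamma$ and a rank $r$. Consider the matrices $X\in\mathbb S^n$ with edge set $\Gamma$, rank $r$ and $\dim(\Omega(X)\cap T(X))<|\Gamma_1|$. They form a semialgebraic set, hence a finite union of smooth manifolds.

The tangent space at $X$ to any of these manifolds lies in $\Omega(X)\cap T(X)$, so each has dimension less than $|\Gamma_1|$. The restrictions of these matrices to $\Gamma_1$ therefore form a null subset of $\mathbb R^{\Gamma_1}$. If $S$ is not typical, its restriction to some set $\Gamma_1$ of its edges lies in one of these finitely many null sets. ∎

### F. Proof of Lemma 5

Put $X=S-S'=L'-L\ne0$. Let $\Gamma$ be its edge set, $\mathcal V$ the set of its nonzero rows, and $\deg(i)\le d+d'$ the degree of $i$ in $\Gamma$. Let $\mathcal X,\mathcal U,\mathcal U'$ be the column spaces of $X,L,L'$. Define
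$$\ell_i=(P_{\mathcal X})_{ii},\qquad \kappa=\sum_i\deg(i)\,\ell_i=\sum_{\{i,j\}\in\Gamma}(\ell_i+\ell_j).$$

*An upper bound on $\kappa$.* By skew symmetry, $\ker L=\mathcal U^\perp$ and $\ker X=\mathcal X^\perp$. Hence $\mathcal Y=X(\mathcal U^\perp)=L'(\mathcal U^\perp)$ lies in $\mathcal X\cap\mathcal U'$. Its codimension in $\mathcal X$ is
$$n-\dim(\mathcal U^\perp+\mathcal X^\perp)=\dim(\mathcal U\cap\mathcal X)=\sum_{i\in\mathcal V}(P_{\mathcal U\cap\mathcal X})_{ii}\le\iota^2|\mathcal V|.$$
The numbers $\lambda_i=(P_{\mathcal X}-P_{\mathcal Y})_{ii}$ are nonnegative and add up to this codimension. Also $\ell_i\le\iota'^2+\lambda_i$. Therefore
$$\kappa\le2|\Gamma|\,\iota'^2+(d+d')\,\iota^2|\mathcal V|. \tag{11}$$

*A first lower bound.* For $j\in\mathcal V$, let $\xi$ be column $j$ of $X$, normalized to unit length. Since $\xi\in\mathcal X$, we have $\ell_i\ge\xi_i^2$. So the sum of $\ell_i$ over the neighbors of $j$ is at least one. Summing over $j$ gives $\kappa\ge|\mathcal V|>0$. Together with (11) and $2|\Gamma|\le(d+d')|\mathcal V|$, this proves (4).

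*A second lower bound.* The matrices $E_{ij}=(e_ie_j^T-e_je_i^T)/\sqrt2$, for $\{i,j\}\in\Gamma$, form an orthonormal basis of $\Omega(X)$. With $\Pi=I-P_{\mathcal X}$,
$$\|P_{T(X)}E_{ij}\|_F^2=1-\|\Pi E_{ij}\Pi\|_F^2=1-(1-\ell_i)(1-\ell_j)+(P_{\mathcal X})_{ij}^2\le\ell_i+\ell_j,$$
because $(P_{\mathcal X})_{ij}^2\le\ell_i\ell_j$. Thus
$$\dim(\Omega(X)\cap T(X))\le\mathrm{tr}\big(P_{\Omega(X)}P_{T(X)}\big)\le\kappa .$$
Let $\Gamma_1$ consist of the edges of $X$ on which $S'$ vanishes. On these edges $X$ agrees with $S$. If $S$ is typical, it follows that $|\Gamma_1|\le\kappa$, and so
$$2|\Gamma|\le2|\Gamma_1|+d'|\mathcal V|\le(2+d')\kappa .$$
Substituting this and $|\mathcal V|\le\kappa$ into (11), and dividing by $\kappa$, proves (5). ∎

### G. Proof of Theorem 6

The function $d(\cdot)$ is lower semicontinuous. So is $\mathrm{inc}(\cdot)$: if $L_\nu\to L$, every limit point of the projections onto the column spaces of the $L_\nu$ is a projection whose range contains the column space of $L$.

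For $\|\hat C-C\|_F\le1$, all minimizers at the finitely many penalties lie in a fixed closed Frobenius ball, as do their thresholded versions. The pairs in this ball with $d(S')<d(\tilde S)$ and $d(S')\,\mathrm{inc}(L')^2\le1/12$ form a compact set. By Theorem 3, none of them sums to $C$. Their sums therefore stay at distance at least some $\Delta>0$ from $C$.

Thresholding changes $S+L$ by at most $2n\tau$ in Frobenius norm. So the algorithm cannot stop before step $k^*$ when $2n\tau+\|\hat C-C\|_F<\Delta$.

Choose $\tau_0$ below $\Delta/(4n)$, below the moduli of the nonzero entries of $\tilde S$, and below the nonzero singular values of $\tilde L$. At step $k^*$, the unique minimizer for $C$ is $(\tilde S,\tilde L)$ by Lemma 2. By compactness, the minimizers for $\hat C$ tend to it as $\hat C\to C$.

For fixed $\tau\in(0,\tau_0)$, the thresholded pair then eventually has the support of $\tilde S$ and the rank of $\tilde L$, and it converges to $(\tilde S,\tilde L)$. Incoherence is continuous at constant rank, so this pair is eventually admissible and is returned. ∎
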